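# The Rank–Probe Trade-off for Label Propagation on the Tensor Product of Many Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Label propagation on the tensor product of $n$ graphs scores $n$-way relations. The LowrankTLP algorithm of Li et al. compresses the input tensor to $k$ numbers and answers each query from these numbers and the queried entry. We ask how far its operator-norm guarantee can be improved by any algorithm, possibly nonlinear, randomized and adaptive, that stores $k$ linear measurements and $k$ bits and reads $s$ further entries per query.

Let $n,s\to\infty$ with $\ln s=n^{o(1)}$ and $k=n^{(\theta+o(1))\ln s}$. Suppose that a constant fraction of the graphs have a delocalized eigenvector whose eigenvalue has modulus at least $\rho$ and bounded away from 1. We prove that error $o(s^{-1/2})$ is impossible when $\theta<2\rho/(\pi(1-\rho^2))$. Below this threshold we bound the leading constant by a step function of $\theta$, and above it we bound the exponent.

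On products of two-community graphs, a signed sampling algorithm attains both bounds, except possibly at the jumps. Above the threshold it is polynomially more accurate than both LowrankTLP and random-walk sampling. On tensor powers of the $4\times4$ rook's graph, no algorithm improves on the exponent of the better of these two methods.

**Index Terms:** tensor product graph, label propagation, low-rank approximation, Monte Carlo methods, lower bounds

## 1 Introduction

Label propagation [2] smooths a vector of labels over a graph. On the tensor product of $n$ graphs the labels form an $n$-way tensor, and the result is too large to write down. Li et al. [1] therefore split the computation in two. A compression step projects the input onto $k$ eigenvectors. A prediction step scores a queried tuple from these projections and the input entry at that tuple. They prove that their algorithm, LowrankTLP, selects the best $k$ eigen-pairs in spectral and Frobenius norm.

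The input is still available at prediction time, but LowrankTLP reads only one entry of it. An algorithm could read $s$ more entries, which we call *probes*, and could store something other than eigenvector coefficients. With no storage, averaging over $s$ random walks already gives error $O(s^{-1/2})$. The objective of this study is to determine what storage and probes achieve together, in the scaling (2) below. The paper makes three contributions:

- We prove a lower bound for all such algorithms, on every product in which a constant fraction of the graphs have a delocalized eigenvector with eigenvalue modulus bounded away from 0 and 1 (Theorem 3). In particular, storage polynomial in $n$ does not improve even the leading constant of random-walk sampling.
- We give an algorithm that attains the bound on two-community graphs, except possibly at its jumps (Theorem 1). It also improves on both known methods for diffusion-kernel graphs of bounded size, above an explicit threshold.
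- We exhibit graphs on which combining storage and probes gives no better exponent than using one of them alone (Theorem 4).

Like the spectral-norm guarantee in [1], our bounds concern accuracy on all inputs. They do not apply to algorithms that are promised a very sparse input or one of small CP rank.

## 2 Problem formulation

**Tensor product graph (TPG):** Let $W^{(1)},\dots,W^{(n)}$ be weighted undirected graphs with positive degrees. Loops are allowed. Let $W=\otimes_iW^{(i)}$ have degree matrix $D$, and put $S=D^{-1/2}WD^{-1/2}$. The walk matrix $K=D^{-1}W=\otimes_iK^{(i)}$ is reversible for the product distribution $\nu$ proportional to the degrees.

**Notations:** For functions on tuples, $\langle f,g\rangle=\sum_a\nu_af(a)g(a)$ and $\|f\|^2=\langle f,f\rangle$. We use the same notation on each factor. For $p=\sum_jp_jx^j$ we write $\|p\|_1=\sum_j|p_j|$.

Fix $\alpha\in(0,1)$. Label propagation applies $(1-\alpha)(I-\alpha S)^{-1}$ to the input tensor $\mathcal Y^0$. The substitution $f(a)=\mathcal Y^0_a/\sqrt{\nu_a}$ turns the Frobenius norm into $\|\cdot\|$ and this map into
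$$P=(1-\alpha)I+T,\qquad T=\sum_{t\ge1}w_tK^t,\qquad w_t=(1-\alpha)\alpha^t.\tag{1}$$

**Definition 1.** For integers $k\ge1$ and $s\ge0$, a *$(k,s)$-scheme* knows the graphs and $\alpha$, may use shared randomness, and has two steps.

- *Compression:* store $k$ bits that are arbitrary functions of $f$, and the exact values of $k$ linear functionals of $f$. Each functional may be chosen using the bits and the earlier values.
- *Prediction:* given a tuple $a$, the stored data and $f(a)$, read at most $s$ further entries of $f$ adaptively and output $\hat f(a)$. Queries are answered separately.

All maps are measurable, and computation is free. The scheme has *error* at most $\epsilon$ if $\mathbb E\|\hat f-Pf\|^2\le\epsilon^2\|f\|^2$ for every $f$. Let $\mathcal E=\mathcal E(k,s)$ be the infimum of the achievable errors.

We fix $\rho\in(0,1)$ and put $h=\ln(1/\rho)$. Asymptotic statements about $\mathcal E$ refer to the scaling
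$$n,s\to\infty,\qquad \ln s=n^{o(1)},\qquad \frac{\ln k}{\ln n\,\ln s}\to\theta\in[0,\infty).\tag{2}$$

**Assumption 1.** There are constants $C$ and $\rho'<1$ such that $\Omega(n)$ of the matrices $K^{(i)}$ have an eigenfunction $\phi_i$ with $\max|\phi_i|\le C\|\phi_i\|$ and eigenvalue $\lambda_i$ satisfying $\rho\le|\lambda_i|\le\rho'$.

The graphs may be distinct and of any sizes. The assumption holds for the tensor powers of any fixed graph that has an eigenvalue $\pm\rho$.

## 3 Label propagation with rank or probes alone

### 3.1 Eigen-pair selection

LowrankTLP is a $(k,0)$-scheme. By [1, Theorem 1], its error is the $(k+1)$-th largest value of $w_1|\lambda|/(1-\alpha\lambda)$ over the eigenvalues $\lambda$ of $S$.

Suppose that the graphs have bounded size and that each has largest nontrivial eigenvalue modulus $\rho$. At least $\binom nd$ eigenvalues of $S$ have modulus $\rho^d$, and at most $(O(n))^d$ have larger modulus. Hence the error of LowrankTLP is
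$$s^{-\theta h+o(1)}.\tag{3}$$

### 3.2 Random-walk sampling

The classical Monte Carlo method [3] draws $t$ with probability $w_t/\alpha$ and then $b\sim K^t(a,\cdot)$. The value $\alpha f(b)$ is unbiased for $Tf(a)$. Averaging $s$ copies and using stationarity gives, for all graphs,
$$\mathcal E\le\alpha/\sqrt s.\tag{4}$$

### 3.3 The trade-off function

For $u>0$ and integers $t\ge1$, define
$$J(\theta,u)=\max_{0\le\eta\le u}\Big[\theta\eta-\frac1\pi\arcsin\frac{\sinh\eta}{\sinh u}\Big],\qquad \theta_t=\frac1{\pi\sinh(th)}.\tag{5}$$
Thus $\theta_1=2\rho/(\pi(1-\rho^2))$. Let $t_\theta$ be the number of $t\ge1$ with $\theta<\theta_t$, so that $t_0=\infty$.

The function $J$ is continuous. The derivative of the arcsine term in $\eta$ increases from $1/\sinh u$ to $\infty$. Hence $J=0$ if $\pi\theta\sinh u\le1$. Otherwise the maximizer is unique and interior.

In the exponent $\frac12+J(\theta,h)$, the endpoint $\eta=0$ gives (4) and the endpoint $\eta=h$ gives (3). For $\theta>\theta_1$ this exponent is therefore strictly larger than both.

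## 4 Low-rank label propagation with probes

In this section we first construct a scheme for two families of graphs. We then bound the error of arbitrary schemes from below.

### 4.1 Optimization formulation

We take all factors from one of the following families.

- *Two-community graphs:* $W^{(i)}_{ab}=\nu_a\nu_b(1+\rho\,\phi(a)\phi(b))$, where $\phi=\pm1$ has mean zero. Put $K^{(i)}_x(a,b)=\nu_b(1+x\,\phi(a)\phi(b))$ for $x\in\mathcal I=[-1,1]$.
- *Diffusion-kernel graphs of bounded size:* $K^{(i)}=e^{-hH_i}$, where $-H_i$ generates an irreducible reversible continuous-time walk with spectral gap 1. Put $K_x^{(i)}=x^{H_i}$ for $x\in\mathcal I=[0,1]$.

In both cases $K_x=\otimes_iK^{(i)}_x$ is a Markov matrix preserving $\nu$, and $K^t=K_{\rho^t}$ for $t\ge1$. The matrices $K_x$ share an orthonormal eigenbasis of product functions. Each basis function is either annihilated by all $K_x$ or has eigenvalue $x^j$, and we call $j$ its *level*. Levels are integers in the first family and real numbers in the second.

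At most $(O(n))^d$ basis functions have level below an integer $d$. We can therefore store all their coefficients for some integer $d=(\theta+o(1))\ln s$.

On the higher levels we replace $T$ by $\int K_x\,d\mu(x)$, for a signed measure $\mu$ on $\mathcal I$ with total variation $\|\mu\|$. We seek to minimize
$$\operatorname{err}(\mu)=\sup_{j\ge d}\Big|\int x^j\,d\mu-\sum_{t\ge1}w_t\rho^{tj}\Big|+\frac{\|\mu\|}{\sqrt s}.\tag{6}$$
Here $j$ ranges over integers or reals according to the family.

### 4.2 Selection of the sampling measure

**Proposition 1.** Let $d,s\ge1$ and $0<\eta<u$. Put $\beta=\frac2\pi\arccos\frac{\sinh\eta}{\sinh u}$ for the first family and $\beta=\frac2\pi\arccos\frac\eta u$ for the second. Let $\epsilon=e^{-d\eta}s^{-\beta/2}$. There is a signed measure $\mu$ on $\mathcal I$ with
$$\|\mu\|\le\epsilon\sqrt s,\qquad \Big|\int x^j\,d\mu-e^{-uj}\Big|\le\epsilon\quad(j\ge d).$$

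*Proof.* For a finite real sum $p=\sum_{j\ge d}p_jx^j$, let $\|p\|_\infty=\max_{\mathcal I}|p|$. We claim that
$$|p(e^{-u})|\le e^{-d\eta}\,\|p\|_\infty^{\beta}\,\|p\|_1^{1-\beta}.\tag{7}$$
We use the two-constants theorem. If a bounded analytic function has modulus at most $A$ on a boundary set of harmonic measure $\beta$ at a point, and at most $B$ on the rest of the boundary, then its modulus at that point is at most $A^\beta B^{1-\beta}$.

For the first family let $c=\cosh u/\cosh\eta>1$. The equation $z+1/z=c(\zeta+1/\zeta)$ defines an analytic self-map $z(\zeta)$ of the unit disc, with $z(0)=0$ and $z(e^{-\eta})=e^{-u}$. The function $p(z(\zeta))/\zeta^d$ is analytic, with modulus at most $\|p\|_1$ on the circle.

On the arcs $\zeta=e^{i\omega}$ with $|\cos\omega|\ge1/c$, the point $z$ is real, so the modulus is at most $\|p\|_\infty$. The harmonic measure of these arcs at $e^{-\eta}$ is
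$$\frac1\pi\int_0^{\arccos(1/c)}\frac{2\sinh\eta\cosh\eta}{\cosh^2\eta-\cos^2\omega}\,d\omega=\frac2\pi\arctan\big(\coth\eta\,\sqrt{c^2-1}\big)=\beta.$$
This proves (7).

For the second family let $c=\sqrt{u^2-\eta^2}$ and $z(\zeta)=\sqrt{\zeta^2+c^2}$ on the right half-plane. Then $\operatorname{Re}z\ge0$, $|z-\zeta|\le c$ and $z(\eta)=u$. The function $e^{d\zeta}\sum_jp_je^{-jz(\zeta)}$ is therefore bounded. Its modulus is at most $\|p\|_1$ on the imaginary axis and at most $\|p\|_\infty$ on $[-ic,ic]$. This segment has harmonic measure $\frac2\pi\arctan(c/\eta)=\beta$ at $\eta$, which again proves (7).

By (7), $|p(e^{-u})|\le\epsilon(\|p\|_1+\sqrt s\,\|p\|_\infty)$. Regard $p$ as an element of $\ell_1\oplus C(\mathcal I)$, through its coefficients and its values. The Hahn–Banach and Riesz theorems give numbers $|e_j|\le\epsilon$ and a measure with $\|\mu\|\le\epsilon\sqrt s$ such that $p(e^{-u})=\sum_jp_je_j+\int p\,d\mu$. Take $p=x^j$. (End of Proof)

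### 4.3 Signed sampling algorithm

**Algorithm 1.** *Input:* $f$, $d$, $s$ and $\mu$.

1. *Compression step.* Store the coefficients of $f$ on the levels below $d$. Let $f_<$ be the corresponding projection, and put $g=f-f_<$.
2. *Prediction step at $a$.* Independently for $l=1,\dots,s$, draw $x_l\sim|\mu|/\|\mu\|$ and $b_l\sim K_{x_l}(a,\cdot)$. Let $\sigma_l$ be the sign of $\mu$ at $x_l$, and probe $f(b_l)$.
3. Output $(1-\alpha)f(a)+Tf_<(a)+\frac{\|\mu\|}s\sum_l\sigma_l\,g(b_l)$.

The bias is $(\int K_x\,d\mu-T)g$. By stationarity, the variance averaged over $a\sim\nu$ is at most $\|\mu\|^2\|g\|^2/s$. The error is thus at most $\operatorname{err}(\mu)$.

**Theorem 1.** For products of two-community graphs, under (2) and with $\theta\notin\{\theta_2,\theta_3,\dots\}$,
$$\mathcal E\le\begin{cases}(1+o(1))\,\alpha(1-\alpha^{t_\theta})\,s^{-1/2},&\theta<\theta_1,\\ s^{-1/2-J(\theta,h)+o(1)},&\theta\ge\theta_1.\end{cases}$$
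The same holds for diffusion-kernel graphs of bounded size, with each $\sinh$ in (5) replaced by the identity function.

*Proof.* The cases $\theta=0$ and $\theta=\theta_1$ follow from (4). Otherwise put $u=(t_\theta+1)h$, so that $J(\theta,u)>0$. Proposition 1 with the maximizing $\eta$ gives a measure $\mu_*$ with $\epsilon=s^{-1/2-J(\theta,u)+o(1)}$.

For $t\le t_\theta$, let $\mu_t$ be the unit mass at $\rho^t$. For $t>t_\theta$, let $\mu_t$ be the image of $\mu_*$ under multiplication by $\rho^{t-t_\theta-1}$. This increases neither the total variation nor the moment errors. Hence $\mu=\sum_tw_t\mu_t$ satisfies
$$\operatorname{err}(\mu)\le\alpha(1-\alpha^{t_\theta})s^{-1/2}+2\epsilon.$$
The first term vanishes when $\theta>\theta_1$ and dominates when $\theta<\theta_1$. (End of Proof)

### 4.4 Time and space complexity

Algorithm 1 stores at most $k$ numbers that depend on $f$, and it computes them as LowrankTLP does. A query takes $O(snk)$ arithmetic operations apart from drawing the samples. The measure $\mu$ solves a one-dimensional moment problem that does not involve the input. We have proved that it exists, but we do not analyze the time needed to find it.

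### 4.5 Error analysis of arbitrary schemes

#### 4.5.1 Lower bounds from test kernels

For a matrix $X$ and a kernel $M$ on pairs of tuples, put
$$\|X\|_{\rm row}^2=\sum_{a,b}\nu_aX(a,b)^2,\qquad\langle M,X\rangle=\sum_{a,b}\nu_aX(a,b)M(a,b).$$
Each row of $K^t$ is a convex combination of rows of $K$. Convexity and stationarity give $\|T\|_{\rm row}\le\|K\|_{\rm row}$.

**Theorem 2.** Let $1/\delta\ge4$ be an integer. Let $M(a,b)=\sum_lc_lu_l(a)u_l(b)$ be a finite real sum such that

- $|M(a,b)|\le1$ for all $a,b$;
- $\sum_l|c_l|u_l(b)^2\le\Lambda$ for all $b$, where $\Lambda\ge1$;
- $\sum_l|c_l|\|\Pi u_l\|^2\le\xi$ for every orthogonal projection $\Pi$ of rank at most $r_*=3k(s+2)^2\delta^{-4}$.

Then
$$(\Lambda+\sqrt{s+1})\,\mathcal E\ge(1-2\delta)\langle M,T\rangle-2\sqrt{\Lambda\xi}-\sqrt{s+1}\,\|K\|_{\rm row}.\tag{8}$$

*Proof.* Put $q=\sqrt{s+1}$, $\gamma=\Lambda/(\Lambda+q)$ and $\|X\|_M^2=\Lambda^{-1}\sum_l|c_l|\|Xu_l\|^2$. With independent standard Gaussians $g_l$ and $g'_a$, let
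$$f(a)=\sqrt{\gamma/\Lambda}\,\sum_l\sqrt{|c_l|}\,g_lu_l(a)+\sqrt{1-\gamma}\,g'_a.$$
Then $\mathbb E\|f\|^2\le1$ and $\mathbb E\|Xf\|^2=\gamma\|X\|_M^2+(1-\gamma)\|X\|_{\rm row}^2$.

Take any $e>\mathcal E/(1-\delta)$. Lemmas 1 and 2 in Appendix A give a decomposition $T=L+B+E$ such that

- $\operatorname{rank}L\le r_*$, and $B$ has at most $s+1$ nonzeros per row;
- $\|B\|_{\rm row}\le(1+\delta)\|T-E\|_{\rm row}$;
- $\mathbb E\|Ef\|^2\le e^2$.

By Jensen's inequality, $\Lambda\|E\|_M+q\|E\|_{\rm row}\le(\Lambda+q)e$. Therefore
$$Y:=\Lambda\|E\|_M+q\|B\|_{\rm row}\le(1+\delta)\big[(\Lambda+q)e+q\|K\|_{\rm row}\big].\tag{9}$$

We bound the three parts of $\langle M,T\rangle$ by Cauchy–Schwarz, using $\langle M,X\rangle=\sum_lc_l\langle u_l,Xu_l\rangle$ and the projection onto the range of $L$:
$$\langle M,E\rangle\le\Lambda\|E\|_M,\qquad\langle M,B\rangle\le q\|B\|_{\rm row},\qquad\langle M,L\rangle\le\sqrt{\Lambda\xi}\,\|L\|_M.$$
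The second hypothesis gives $\|T\|_M\le1$ and
$$\|B\|_M^2\le\sum_a\nu_a\Big(\sum_b|B(a,b)|\Big)^2\le q^2\|B\|_{\rm row}^2.$$
Thus $\|L\|_M\le1+Y$, and $\langle M,T\rangle\le Y+\sqrt{\Lambda\xi}\,(1+Y)$.

If $Y\le1$, this yields $Y\ge\langle M,T\rangle-2\sqrt{\Lambda\xi}$. If $Y>1$, the same holds because $\langle M,T\rangle\le1$. Combine this with (9), let $e\downarrow\mathcal E/(1-\delta)$, and use $(1-\delta)/(1+\delta)\ge1-2\delta$. (End of Proof)

#### 4.5.2 The matching lower bound

Suppose that Assumption 1 holds. Deleting factors cannot increase $\mathcal E$. Indeed, a scheme for the full product can be run on inputs that ignore the deleted coordinates, with those coordinates of the query drawn from their stationary distribution. We may therefore assume that every factor has an eigenfunction as in Assumption 1 and that all $\lambda_i$ have the same sign. The scaling (2) is unaffected.

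Normalize $\|\phi_i\|^2=1-n^{-1/3}$, and define
$$x_{ab}=\frac1n\sum_i\phi_i(a_i)\phi_i(b_i),\qquad G=\{a:x_{aa}\le1\},\qquad\bar\lambda_t=\frac1n\sum_i\lambda_i^t.$$
Then $|\bar\lambda_t|\ge\rho^t$ and $|\bar\lambda_{t+1}|\le\rho'|\bar\lambda_t|$.

Draw $a\sim\nu$ and $b\sim K^t(a,\cdot)$. By Chebyshev's inequality, the event
$$a,b\in G,\qquad|x_{ab}-\bar\lambda_t|\le2n^{-1/3}$$
has probability $1-O(n^{-1/3})$, uniformly in $t$. Let $X_t$ denote $x_{ab}$ conditioned on this event.

The next proposition applies Theorem 2 to functions of $x_{ab}$, and the one after it supplies the functions. Both are proved in Appendix B.

**Proposition 2.** Assume (2). Let $F$, which may vary with $n$, be a real power series that is analytic and bounded by $s^{O(1)}$ on a fixed disc $|z|<1+c$, where $c>0$. Suppose that $0\le F\le1$ on $[-1,1]$ and that $F$ vanishes at 0 to order at least $\theta'\ln s$, for a fixed $\theta'>\theta$. Then, for every constant $A>0$,
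$$(1+\|F\|_1+\sqrt{s+1})\,\mathcal E\ge(1-o(1))\sum_{t\ge1}w_t\,\mathbb EF(X_t)-O(s^{-A}).$$
Moreover, $\mathbb EF(X_t)=F(\bar\lambda_t)+o(1)$.

**Proposition 3.** Fix $u>0$ and $\theta'>1/(\pi\sinh u)$. Let $R\to\infty$, and let $X$ be real random variables converging uniformly to $e^{-u}$. There are real power series $\Phi$, analytic in the unit disc, such that

- $|\Phi|\le\sqrt R$ in the disc, and $0\le\Phi\le1$ on $(-1,1)$;
- $\Phi$ vanishes at 0 to order at least $(\theta'-o(1))\ln R$;
- $\mathbb E\Phi(X)\ge R^{-J(\theta',u)-o(1)}$.

**Theorem 3.** Under Assumption 1 and (2),
$$\mathcal E\ge\begin{cases}(1-o(1))\,\alpha(1-\alpha^{t_\theta})\,s^{-1/2},&\theta<\theta_1,\\ s^{-1/2-J(\theta,h)-o(1)},&\theta\ge\theta_1.\end{cases}$$
In particular, $\mathcal E=(1+o(1))\alpha/\sqrt s$ whenever $k=n^{O(1)}$. For two-community graphs, both bounds are equalities when $\theta\notin\{\theta_2,\theta_3,\dots\}$.

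*Proof.* **Case $\theta\ge\theta_1$.** Fix $\theta'>\theta$ and $u>h$. Apply Proposition 3 with $R=s$ and $X=e^{-u}X_1/\bar\lambda_1$, and put $F(z)=\Phi(e^{-u}z/\bar\lambda_1)$.

This function is bounded by $\sqrt s$ on $|z|<e^{u-h}$, so $\|F\|_1=O(\sqrt s)$ by Cauchy's estimates. Keeping only the term $t=1$ in Proposition 2 gives $\mathcal E\ge s^{-1/2-J(\theta',u)-o(1)}$. Let $\theta'\downarrow\theta$ and $u\downarrow h$.

**Case $\theta<\theta_1$.** Fix $t$ with $\theta<\theta_t$. We construct a function that peaks at $\bar\lambda_t$. Choose constants in the following order.

1. Choose $u>th$ with $\theta<\theta_*:=1/(\pi\sinh u)$. Put $x_1=e^{-u}$ and choose $x_2\in(x_1,\rho^t)$.
2. Choose $\gamma\in(\theta/\theta_*,1)$ and put $R=s^\gamma$.
3. Choose $c>0$ so small that $j=\lceil c\ln s\rceil$ satisfies $\sqrt R\,(2/(1-x_2^2))^j=o(\sqrt s)$.
4. Choose $\theta'>\theta_*$ with $J(\theta',u)<c\ln\frac{1-x_1^2}{1-x_2^2}$. This is possible because $J(\theta_*,u)=0$.

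Take $\Phi$ from Proposition 3 with $X\equiv x_1$, and let $\Psi(z)=(1-z^2)^j\Phi(z)$. For large $s$, step 4 gives $\Psi(x_1)>(1-x_2^2)^j$. The maximum of $\Psi$ on $(-1,1)$ is therefore attained at some $x_0$ with $|x_0|<x_2$. Define
$$F_t(z)=\Psi(x_0z/\bar\lambda_t)\,/\,\Psi(x_0).$$
Then $0\le F_t\le1$ on $[-1,1]$ and $F_t(\bar\lambda_t)=1$. By step 3, $|F_t|=o(\sqrt s)$ on $|z|<\rho^t/x_2$. The zero at the origin has order at least $\gamma\theta_*\ln s$, and $\gamma\theta_*>\theta$.

Now fix a finite $m\le t_\theta$ and $\varepsilon>0$. The points $\bar\lambda_1,\dots,\bar\lambda_m$ are separated by a constant. Take tent functions of height 1 and constant width with disjoint supports, centred at these points. Let $q_1,\dots,q_m$ be their Bernstein polynomials on $[-1,1]$ of a large fixed degree. Then $q_t\ge0$ and $\sum_tq_t\le1$ on $[-1,1]$, and $q_t(\bar\lambda_t)\ge1-\varepsilon$.

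The function $F=\sum_{t\le m}q_tF_t$ satisfies the hypotheses of Proposition 2, with $\|F\|_1=o(\sqrt s)$. Hence
$$\liminf\sqrt s\,\mathcal E\ge(1-\varepsilon)\sum_{t\le m}w_t=(1-\varepsilon)\,\alpha(1-\alpha^m).$$
Let $\varepsilon\to0$ and $m\to t_\theta$. The last two assertions follow from (4) and Theorem 1. (End of Proof)

The steps have a direct meaning. Below $\theta_t$, the walks of length $t$ contribute their full weight $w_t$ to the sampling error. Above $\theta_t$, on two-community graphs, their contribution is of lower order.

## 5 Related work

Earlier work on this problem falls into two categories.

The first category uses low-rank structure. Raymond and Kashima [4] truncate each graph separately, and Li et al. [1] optimize the truncation over the product spectrum. For separable inputs, truncated Neumann series give solutions of small CP or tensor-train rank [5], [6]. That last guarantee concerns a restricted class of inputs, so it does not conflict with Theorem 3.

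The second category counts accesses to the input. Mathé [7] found the optimal error of Monte Carlo integration, and the denominator in (8) resembles his formula $1/(1+\sqrt s)$. Definition 1 is an approximate real-valued form of Valiant's common-bits model [8] and of systematic data structures [9], [10]. Exact low-rank plus sparse decompositions of Kronecker products are studied in [11], [12]. We know of no earlier sharp trade-off between storage, probes and operator-norm error for label propagation on a TPG.

Several of our tools are borrowed.

- Eskenazis and Ivanisvili [13], following Figiel, use Hahn–Banach to represent the heat semigroup on high levels as a mixture of noise operators. They apply this to the heat smoothing problem of Mendel and Naor [14]. Proposition 1 adapts the device to real noise parameters, which can be sampled, at the price of a bias.
- Balancing bias and variance through a complex-analytic dual problem is used in population recovery [15].
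- Lemma 1 combines Gaussian conditioning from information-based complexity [16] with the standard removal of advice by guessing it. It is close in spirit to presampling [17].
- Lemma 2 uses the maximum-determinant construction of volumetric spanners [18].
- Proposition 3 uses a classical integral for associated Legendre functions and the tilting argument of the Gärtner–Ellis theorem [19].

## 6 Examples

### 6.1 Graphs with no gain from combining the two methods

A *design graph* has a symmetric 0/1 adjacency matrix $W_0$ on $v$ vertices with
$$W_0^2=(\Delta-\ell)I+\ell\,\mathbf 1\mathbf 1^T,\qquad0<\ell<\Delta\le v/2.$$
It is $\Delta$-regular, and every nontrivial eigenvalue of $K_0=W_0/\Delta$ is $\pm\rho$, where $\rho=\sqrt{\Delta-\ell}/\Delta$. The $4\times4$ rook's graph has $(v,\Delta,\ell)=(16,6,2)$ and $\rho=1/3$.

**Theorem 4.** Consider the $n$-th tensor power of a design graph. Let $1\le d\le n$ and $N_d=\binom nd(v-1)^d$. If
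$$k\le\frac{10^{-6}\,w_1^2\rho^{2d}N_d}{(s+2)^2}\qquad\text{and}\qquad s+1\le\frac{w_1^2\Delta^n}{256},$$
then
$$\mathcal E\ge\frac{w_1}{8(\rho^{-d}+\sqrt{s+1})}.\tag{10}$$
For a fixed design graph under (2), $\mathcal E=s^{-\max(1/2,\,\theta h)+o(1)}$.

*Proof.* Let $(\lambda_l,\phi_l)$, $1\le l<v$, be the nontrivial orthonormal eigen-pairs of $K_0$. The trace of $K_0^2$ gives $(v-1)\rho^2=v/\Delta-1$. Hence
$$M_0(a,b):=\sum_l\frac{\lambda_l\phi_l(a)\phi_l(b)}{(v-1)\rho^2}=\frac{vK_0(a,b)-1}{v/\Delta-1}.$$
This equals 1 on edges and $-\Delta/(v-\Delta)\ge-1$ elsewhere.

Let $M(a,b)$ be the average of $\prod_{i\in U}M_0(a_i,b_i)$ over the $d$-subsets $U$ of $\{1,\dots,n\}$. Then $|M|\le1$. The kernel expands in $N_d$ orthonormal functions with coefficients $\pm\rho^{-d}/N_d$. Since $\sum_l\phi_l(b)^2=v-1$, Theorem 2 applies with $\Lambda=\rho^{-d}$ and $\xi=r_*\rho^{-d}/N_d$.

The value $\langle M,K^t\rangle=\langle M_0,K_0^t\rangle^d$ equals $\rho^{(t-1)d}$ for odd $t$ and is at least $-\rho^{(t-1)d}$ for even $t$. Thus
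$$\langle M,T\rangle\ge w_1/(1+\alpha\rho^d)\ge w_1/2.$$
Also $\|K\|_{\rm row}=\Delta^{-n/2}$. With $\delta=1/4$, each subtracted term in (8) is at most $w_1/16$, which proves (10).

Under (2), the hypotheses eventually hold with $d=\lceil\theta'\ln s\rceil$ for any fixed $\theta'>\theta$, because $N_d\ge(n/d)^d$. The matching upper bound follows from (3) and (4). (End of Proof)

### 6.2 Comparison of the thresholds

The table gives the infimum of the values of $\theta$ at which error $o(s^{-1/2})$ is possible on tensor powers of a fixed graph. For LowrankTLP this value is $1/(2h)$ in every row.

| Factor graph | Threshold for arbitrary schemes |
|---|---|
| Two-community graph | $1/(\pi\sinh h)$ |
| Diffusion-kernel graph | between $1/(\pi\sinh h)$ and $1/(\pi h)$ |
| Design graph | $1/(2h)$ |

At $\rho=1/3$ the first and last rows give about $0.239$ and $0.455$, so the spectral gap alone does not determine the trade-off.

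At $\theta=1/(2h)$, the bounds (3) and (4) both have exponent $1/2$. Taking $\eta=0.77h$ in the diffusion-kernel case of Theorem 1 gives error $O(s^{-0.6})$ with the same storage and probes.

## 7 Conclusion

In this study we bounded how far the guarantee of LowrankTLP can be improved by arbitrary compression and additional probes. Under Assumption 1 and the scaling (2), Theorem 3 limits the improvement. Two-community graphs attain this limit away from its jumps, while design graphs allow no better exponent than the two known methods. The exact trade-off for a general factor graph, and the behaviour at the jumps $\theta_t$, remain open.

## References

[1] Z. Li, R. Petegrosso, S. Smith, D. Sterling, G. Karypis and R. Kuang, "Scalable label propagation for multi-relational learning on the tensor product of graphs," arXiv:1802.07379.

[2] D. Zhou, O. Bousquet, T. N. Lal, J. Weston and B. Schölkopf, "Learning with local and global consistency," *NIPS*, 2003.

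[3] G. E. Forsythe and R. A. Leibler, "Matrix inversion by a Monte Carlo method," *Math. Tables Aids Comput.*, 1950.

[4] R. Raymond and H. Kashima, "Fast and scalable algorithms for semi-supervised link prediction on static and dynamic graphs," *ECML PKDD*, 2010.

[5] H. Nassar, G. Kollias, A. Grama and D. F. Gleich, "Low rank methods for multiple network alignment," arXiv:1809.08198.

[6] A. El Hachimi, M. Boubekraoui and S. Serra-Capizzano, "Quantized tensor-train PageRank: exact ranks, positive approximations, and structured solvers," arXiv:2612.07003.

[7] P. Mathé, "The optimal error of Monte Carlo integration," *J. Complexity*, 1995.

[8] L. G. Valiant, "Graph-theoretic arguments in low-level complexity," *MFCS*, 1977.

[9] A. Gál and P. B. Miltersen, "The cell probe complexity of succinct data structures," *Theoret. Comput. Sci.*, 2007.

[10] S. Garg, S. He, Y. Li, P. A. Papakonstantinou and X. Yang, "Systematic data structure lower bounds via the query-with-sketch model," arXiv:2609.18024.

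[11] J. Alman, "Kronecker products, low-depth circuits, and matrix rigidity," *STOC*, 2021.

[12] B. Kivva, "Improved upper bounds for the rigidity of Kronecker products," arXiv:2103.05631.

[13] A. Eskenazis and P. Ivanisvili, "Polynomial inequalities on the Hamming cube," arXiv:1902.02406.

[14] M. Mendel and A. Naor, "Nonlinear spectral calculus and super-expanders," arXiv:1207.4705.

[15] Y. Polyanskiy, A. T. Suresh and Y. Wu, "Sample complexity of population recovery," *COLT*, 2017.

[16] J. F. Traub, G. W. Wasilkowski and H. Woźniakowski, *Information-Based Complexity*, Academic Press, 1988.

[17] D. Unruh, "Random oracles and auxiliary input," *CRYPTO*, 2007.

[18] A. Bhaskara, S. Mahabadi and A. Vakilian, "Tight bounds for volumetric spanners and applications," *NeurIPS*, 2023.

[19] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.

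## Appendix A: Additional Lemmas

In both lemmas $1/\delta\ge4$ is an integer. A matrix is *sparse* if each row has at most $s+1$ nonzeros.

**Lemma 1.** Let $f$ be a centred Gaussian vector with $\mathbb E\|f\|^2\le1$, and let $e>\mathcal E/(1-\delta)$. There are a matrix $L$ of rank at most $r=k(s+3)\delta^{-2}$ and a sparse matrix $B$ with $\mathbb E\|(T-L-B)f\|^2\le e^2$.

*Proof.* Suppose not, and take a scheme of error $\epsilon<(1-\delta)e$. Subtract $(1-\alpha)f(a)$ from its output. Fix its randomness so that $\mathbb E\|\hat f-Tf\|^2\le\epsilon^2$.

For $z\in\{0,1\}^k$, let $\hat f_z$ be the output when the stored bits are replaced by $z$. For each $z$ we run a separate experiment on the same $f$. It takes the $k$ linear measurements prescribed for $z$ and then performs $m=k\delta^{-2}$ rounds, each revealing at most $s+2$ linear functionals of $f$. In total it reveals at most $r$ functionals.

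Each functional is chosen from earlier observations and independent randomness. The conditional law of $f$ is therefore the Gaussian law that would arise had these functionals been fixed in advance.

Before round $i$, let $v_i(a)$ be the least conditional variance of $Tf(a)$ attainable by observing $s+1$ more entries, and put $V_i=\sum_a\nu_av_i(a)$. Gaussian conditional means are linear. Hence $V_i=\mathbb E\|(T-L-B)f\|^2$ for some fixed sparse $B$ and some fixed $L$ whose rows lie in the span of the revealed functionals. By supposition, $V_i\ge e^2$.

In round $i$, draw $a$ with probability $\nu_av_i(a)/V_i$, run the prediction step at $a$, and then reveal $Tf(a)$. Put
$$Q_{z,i}=(\hat f_z(a)-Tf(a))^2/v_i(a).$$
Just before the last reveal, this is conditionally the square of a Gaussian of variance at least 1. So the conditional mean of $e^{-\delta Q_{z,i}}$ is at most $(1+2\delta)^{-1/2}\le\exp(-\delta(1-\delta))$.

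Let $Z=Z(f)$ be the true bits. By Jensen's inequality,
$$\exp\Big(-\delta\,\mathbb E\sum_iQ_{Z,i}\Big)\le\sum_z\mathbb E\exp\Big(-\delta\sum_iQ_{z,i}\Big)\le2^k\exp(-m\delta(1-\delta)).$$
Therefore $\frac1m\sum_i\mathbb EQ_{Z,i}\ge1-\delta-\delta\ln2\ge(1-\delta)^2$.

On the other hand, given $f$ and the earlier draws, the mean of $Q_{Z,i}$ is at most $\|\hat f-Tf\|^2/V_i$. Hence $\mathbb EQ_{Z,i}\le\epsilon^2/e^2<(1-\delta)^2$, a contradiction. (End of Proof)

**Lemma 2.** Let $X=L+B$ with $\operatorname{rank}L\le r$ and $B$ sparse. Then $X=L'+B'$, where $\operatorname{rank}L'\le3r(s+1)\delta^{-2}$, the matrix $B'$ is sparse, and $\|B'\|_{\rm row}\le(1+\delta)\|X\|_{\rm row}$.

*Proof.* We first show that every set $U$ of columns has a subset $H$ of size at most $2r$ with
$$L(a,b)^2\le\sum_{b'\in H}L(a,b')^2\qquad\text{for all }a\text{ and all }b\in U.\tag{11}$$
This is clear if $|U|\le2r$ or if $L$ vanishes on $U$. Otherwise write $L(a,b)=y_a^Tx_b$ for $b\in U$, where the $x_b$ span $\mathbb R^{r_0}$ and $r_0\le r$. Choose $H$ of size $2r$ maximizing $\det\sum_{b'\in H}x_{b'}x_{b'}^T$.

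For $b\in U\setminus H$, let $A=\sum_{b'\in H\cup\{b\}}x_{b'}x_{b'}^T$. Deleting $b'$ multiplies $\det A$ by $1-x_{b'}^TA^{-1}x_{b'}$. The $2r+1$ numbers $x_{b'}^TA^{-1}x_{b'}$ sum to $r_0$, and by maximality the one for $b$ is the smallest. It is thus at most $1/2$. So $(y_a^Tx_b)^2\le\frac12y_a^TAy_a$, which is (11).

Extract $(s+1)(1+\delta^{-2})$ such sets successively, each from the columns not yet used. Let $B'$ be $B$ with all used columns set to zero, and let $L'=X-B'$. Its rank is at most
$$r+2r(s+1)(1+\delta^{-2})\le3r(s+1)\delta^{-2}.$$

Fix a row $a$. At least $(s+1)\delta^{-2}$ of the sets miss the support of $B(a,\cdot)$, and on these sets $L(a,\cdot)=X(a,\cdot)$. Summing (11) over them gives
$$L(a,b)^2\le\frac{\delta^2}{s+1}\sum_{b'}X(a,b')^2$$
for every unused column $b$. On its support, $B'(a,\cdot)$ equals $X(a,\cdot)-L(a,\cdot)$. Its Euclidean norm is therefore at most $1+\delta$ times that of $X(a,\cdot)$. (End of Proof)

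## Appendix B: Proofs

### B.1 Proof of Proposition 2

Call a quantity *negligible* if it is $O(s^{-A'})$ for every constant $A'$.

Truncate the Taylor series of $F$ at a sufficiently large degree $m=O(\ln s)$ and divide by $1+s^{-A}$. By Cauchy's estimates, the resulting polynomial $p$ satisfies $|p|\le1$ and $|p-F|\le2s^{-A}$ on $[-1,1]$. Also $\|p\|_1\le\|F\|_1\le s^{O(1)}$.

Markov's polynomial inequality gives $|p'|\le m^2=n^{o(1)}$ on $[-1,1]$. Since $|X_t-\bar\lambda_t|\le2n^{-1/3}$, this proves the last assertion of the proposition.

For a word $\mathbf i=(i_1,\dots,i_j)\in\{1,\dots,n\}^j$ with $j\le m$, put
$$v_{\mathbf i}(a)=\prod_{l=1}^j\phi_{i_l}(a_{i_l}),\qquad u_{\mathbf i}=\mathbf 1_Gv_{\mathbf i},\qquad c_{\mathbf i}=p_jn^{-j}.$$
The resulting kernel is $M(a,b)=\mathbf 1_G(a)\mathbf 1_G(b)\,p(x_{ab})$. On $G\times G$ we have $|x_{ab}|\le1$, so $|M|\le1$. Moreover,
$$\sum_{\mathbf i}|c_{\mathbf i}|u_{\mathbf i}(b)^2=\mathbf 1_G(b)\sum_j|p_j|x_{bb}^j\le\Lambda:=1+\|F\|_1.$$
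Because $F\ge0$ on $[-1,1]$,
$$\langle M,K^t\rangle\ge(1-O(n^{-1/3}))\,\mathbb EF(X_t)-2s^{-A}.$$
Apply Theorem 2 with $\delta=1/s$, so that $r_*=ks^{O(1)}$. It remains to show that $\xi$ and $\|K\|_{\rm row}$ are negligible.

Let $d=\lceil\frac12(\theta+\theta')\ln s\rceil$. Call a word *rich* if at least $d$ of its letters occur exactly once. Every word satisfies $\|v_{\mathbf i}\|^2\le C^{2m}=s^{O(1)}$.

*Words that are not rich.* Only lengths $j\ge\theta'\ln s$ have nonzero coefficients. A word of length $j$ that is not rich has at least $(j-d)/2$ positions that repeat an earlier letter. The fraction of such words is at most $2^m(m/n)^{(j-d)/2}$. This is negligible, and so is their total contribution to $\xi$.

*Rich words.* Let $g=\sum_Ug_U$ be the orthogonal decomposition in which $g_U$ depends only on the coordinates in $U$ and has mean zero in each of them. Each $\phi_i$ has mean zero. Hence $v_{\mathbf i}$ can have a nonzero component at $U$ only if $|U|\le m$ and $U$ contains every letter that occurs exactly once.

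For a fixed $U$ with $|U|\le m$, the fraction of words having at least $d$ positions in $U$ is at most $2^m(m/n)^d$. By Cauchy–Schwarz, for each length $j$,
$$n^{-j}\sum_{\mathbf i\text{ rich}}\langle v_{\mathbf i},g\rangle^2\le C^{2m}\,2^m(m/n)^d\,\|g\|^2.$$
Apply this to $\mathbf 1_Gg$, with $g$ running through an orthonormal basis of the range of $\Pi$. The rich words contribute at most $s^{O(1)}k(m/n)^d$. By (2),
$$k(m/n)^d=\exp\Big(-\Big(\frac{\theta'-\theta}2-o(1)\Big)\ln n\,\ln s\Big),$$
which is negligible.

Finally, $\|K\|_{\rm row}^2=\prod_i\chi_i$. Here $\chi_i$ is the probability that two independent steps $b,b'$ from a stationary vertex of graph $i$ coincide. We have
$$2(1-\lambda_i^2)\|\phi_i\|^2=\mathbb E(\phi_i(b)-\phi_i(b'))^2\le4C^2\|\phi_i\|^2(1-\chi_i).$$
Thus $\chi_i\le1-(1-\rho'^2)/(2C^2)$, and $\|K\|_{\rm row}=e^{-\Omega(n)}$ is negligible. (End of Proof)

### B.2 Proof of Proposition 3

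Put $\tau=\ln R/(2\pi)$. For $|z|<1$ and real $\omega$, let
$$b(z,\omega)=\frac{1-2z\cos\omega+z^2}{1-z^2}=\cos^2\frac\omega2\cdot\frac{1-z}{1+z}+\sin^2\frac\omega2\cdot\frac{1+z}{1-z}.$$
The second form shows that $\operatorname{Re}b>0$. Using the principal branch, define for $m\in\mathbb Z$
$$g_m(z)=\frac1{2\pi}\int_0^{2\pi}b(z,\omega)^{i\tau}e^{-im\omega}\,d\omega.$$
Then $|g_m|\le e^{\pi\tau/2}$ in the disc and $|g_m|\le1$ on $(-1,1)$. The coefficient of $z^j$ in $b^{i\tau}$ is a trigonometric polynomial of degree at most $j$, so $g_m$ vanishes at 0 to order at least $|m|$.

Thus $\Phi(z)=g_m(z)\overline{g_m(\bar z)}$ is a real power series with the first required property, and it vanishes to order at least $2|m|$. It remains to choose $m$.

Write $X=e^{-y}$, so that $y\to u$ uniformly and $b(X,\omega)=(\cosh y-\cos\omega)/\sinh y$. This has positive real part on the strip $|\operatorname{Im}\omega|<y$. Put $a_m=\mathbb E|g_m(X)|^2$. For fixed $\eta\in(0,u)$ and large $R$, Parseval's identity on the line $\operatorname{Im}\omega=-\eta$ gives
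$$\sum_ma_me^{2m\eta}=\mathbb E\,\frac1{2\pi}\int_0^{2\pi}\exp\big(-2\tau\arg[\cosh y-\cos(\omega-i\eta)]\big)\,d\omega.$$

The bracket traces an ellipse with centre $\cosh y$, horizontal semi-axis $\cosh\eta$ and vertical semi-axis $\sinh\eta$. Its extreme arguments are $\pm\arcsin(\sinh\eta/\sinh y)$. The argument converges uniformly as $y\to u$, so Laplace's principle gives
$$\sum_ma_me^{2m\eta}=e^{2\tau(\psi(\eta)+o(1))},\qquad\psi(\eta)=\arcsin\frac{\sinh\eta}{\sinh u}.\tag{12}$$

Choose $\eta\in(0,u)$ with $\psi'(\eta)=\pi\theta'$. This is the maximizer in $J(\theta',u)$. Give $m$ the probability distribution proportional to $a_me^{2m\eta}$. For $\varepsilon>0$ and small $c>0$, Markov's inequality and (12) yield
$$\Pr[m/\tau\ge\pi\theta'+\varepsilon]\le\exp\big(2\tau[\psi(\eta+c)-\psi(\eta)-c(\pi\theta'+\varepsilon)+o(1)]\big)\to0.$$
The lower tail is bounded in the same way using $\eta-c$.

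At least half of the mass therefore lies on $O(\tau)$ integers with $m/\tau=\pi\theta'+o(1)$. One of them satisfies
$$a_m\ge\exp\big(2\tau[\psi(\eta)-\pi\theta'\eta-o(1)]\big)=R^{-J(\theta',u)-o(1)}.$$
For this $m$ we have $2m=(\theta'+o(1))\ln R$ and $\mathbb E\Phi(X)=a_m$. (End of Proof)
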